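# A Trichotomy for Learning with Exact, Value-Based State-Action Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction paired with options can contain an optimal policy and still leave an agent no practical way to find it. We classify when this happens for a family of exact abstraction criteria. These are the equivalence relations on optimal option values that respect the optimal option, assumed unique. They must be invariant under positive affine changes of reward, reordering options, deleting inferior options, and mixing an inferior option with the optimal one. The agent learns from episodes, sees only abstract states and rewards, and must have a cost independent of the size of the ground MDP.

Each criterion falls into exactly one of three cases. If merged states always share their optimal value, learning takes polynomial time. Otherwise, if they always share their advantages, polynomially many episodes suffice, but polynomial time would imply NP = RP. In every remaining case, exponentially many episodes are needed. Both lower bounds hold for deterministic MDPs, two options per abstract state, and constant relative accuracy.

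## 1 INTRODUCTION

An abstraction has two jobs in reinforcement learning (RL): it should keep a good policy available, and it should make that policy easy to find. Abel et al. (2020) studied the first job for state abstractions combined with options, giving sufficient conditions and a necessary condition for small value loss. They left the second job open. We study it in the following form:

*Which rules for merging states guarantee that an agent confined to the abstraction can efficiently find a near-optimal policy?*

The two extremes are understood. Merging states with identical optimal action values allows efficient learning (Dong et al., 2019). Merging all states with the same optimal action can hide a combination lock. Many rules lie in between, and one might hope that a sufficiently faithful record of how the options compare would be enough.

It is not enough. Suppose merged states agree *exactly* on how much each option loses against the best one. We show that learning is still NP-hard. If these losses may also differ by a fixed factor, however close to one, learning needs exponentially many episodes.

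These two lower bounds are the main technical contributions. Together with two upper bounds obtained by standard methods, they classify all criteria that satisfy the invariances of Definition 4. Within that family, and unless NP = RP, a criterion is efficiently learnable if and only if merged states share their optimal value.

### 1.1 Background

Fix a finite MDP with rewards in $[0,1]$, start state $s_0$, discount $\gamma$, and horizon $H=1/(1-\gamma)$. A state abstraction $\phi$ maps ground states to a finite set of abstract states. It need not be onto. We write $s\in x$ for $\phi(s)=x$.

**Definition 1** ($\phi$-Relative Option; Abel et al., 2020): *A $\phi$-relative option starts anywhere in one abstract state, follows a Markov policy, and stops on leaving that abstract state.*

Let $\mathcal O$ be a set of $N$ such options, with at least one per abstract state. An *abstract policy* $\pi$ assigns one option to each abstract state. The value loss of $(\phi,\mathcal O)$ is $L=\min_\pi\|V^*-V^\pi\|_\infty$.

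**Definition 2** (Gap): *Let $Q^*(s,o)$ be the value of running $o$ from $s$ and acting optimally afterwards. The gap, or negative advantage, of $o$ is $\Delta(s,o)=V^*(s)-Q^*(s,o)$.*

If each abstract state has an option whose gap is zero throughout that state, then $L=0$.

Episodes begin at $s_0$ and end with probability $1-\gamma$ after each primitive step. The learner knows $\gamma$ and the names of the abstract states and options. It observes the abstract state, chooses an option, and observes the rewards.

**Definition 3** (Learnability): *A class of MDPs with abstractions is **sample learnable** if one learner, on every member and for every $\varepsilon\in(0,1)$, uses $\mathrm{poly}(N,H,1/\varepsilon)$ episodes and, with probability at least $2/3$, returns an abstract policy with*
$$V^\pi(s_0)\ge V^*(s_0)-\varepsilon H .$$
*It is **efficiently learnable** if the learner also runs in expected time $\mathrm{poly}(N,H,1/\varepsilon)$.*

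Neither bound may depend on the number of ground states.

## 2 RELATED WORK

**Value Preservation.** Li et al. (2006) organized exact state abstractions into a hierarchy that includes $Q^*$-, $a^*$- and $\pi^*$-irrelevance. They also compared the limiting behavior of Q-learning on these types, and found that $a^*$-irrelevance yields an optimal greedy policy under a fixed behavior policy. Our work can be read as a finite-sample, computational version of that comparison, taken over a whole family of types. Abel et al. (2020) added options and hierarchies, and Lobel and Parr (2024) tightened their model-similarity bound.

**Learning with Abstractions.** Dong et al. (2019) prove regret bounds when $Q^*$ is nearly constant on aggregated states. Wen et al. (2020) and Cipollone et al. (2025) give guarantees for hierarchical learners that observe ground states.

Our Proposition 1 adapts delayed Q-learning (Strehl et al., 2006). Proposition 2 combines the regret decomposition of Kakade and Langford (2002) and Murphy (2003) with optimistic elimination (Jiang et al., 2017; Du et al., 2021). We claim no new technique for either.

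**Statistical Lower Bounds.** Combination locks show that representing an optimal policy does not ensure sample efficiency (Krishnamurthy et al., 2016; Du et al., 2020). A lock merges a state where the choice matters with one where it does not. Theorem 3 only merges states whose gaps are positive and within an arbitrarily small factor of each other. Exponential bounds are also known for linear $Q^*$ (Weisz et al., 2021), even with a constant gap (Wang et al., 2021).

**Computational Lower Bounds.** The closest result to Theorem 2 is by Kane et al. (2022), who prove that RL with linear $Q^*$ and $V^*$ is NP-hard despite being sample efficient. Their reduction needs general features. With the indicator features of an abstraction, their assumption becomes $Q^*$-irrelevance, which is easy. Littman (1994) shows that optimizing a memoryless policy is NP-hard, without our promise that an abstract policy is optimal at every ground state.

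Our construction borrows from potential-based shaping (Ng et al., 1999), approachability (Blackwell, 1956), and the local tables of Sherali and Adams (1990).

## 3 ANALYSIS: ABSTRACTION CRITERIA

For $k\ge2$, let $\mathcal Q_k$ be the set of vectors in $\mathbb R^k$ with a unique largest entry. Such a vector lists the values of $k$ options at one ground state.

**Definition 4** (Criterion): *A criterion is an equivalence relation $\sim$ on each $\mathcal Q_k$ such that $q\sim q'$ implies the following.*

1. *Optimality: $q$ and $q'$ have the same best option.*
2. *Reward units: $\alpha q+\beta\mathbf 1\sim\alpha q'+\beta\mathbf 1$ for all $\alpha>0$ and $\beta\in\mathbb R$.*
3. *Restriction: they stay related if options are reordered or inferior options are deleted, leaving at least two.*
4. *Mixing: if $k=2$ and $\lambda\in(0,1]$, they stay related when the inferior entry of each is replaced by $\lambda$ times itself plus $1-\lambda$ times the best entry.*

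*A pair $(\phi,\mathcal O)$ **obeys** $\sim$ if each vector $q(s)=(Q^*(s,o))_o$ lies in some $\mathcal Q_k$, has largest entry $V^*(s)$, and satisfies $q(s)\sim q(s')$ whenever $\phi(s)=\phi(s')$.*

Every pair that obeys a criterion has $L=0$, so value loss cannot tell criteria apart. We call a criterion learnable if the class of pairs obeying it is.

A criterion *keeps values* if related vectors always have the same maximum. It *keeps gaps* if related vectors always differ by a multiple of $\mathbf 1$. The table gives examples, with their case in Theorem 1.

| Merged states have the same… | Keeps | Case |
|---|---|---|
| option values ($Q^*$-irrelevance) | both | I |
| best option and its value ($a^*$-irrelevance) | values | I |
| gaps (advantage-irrelevance) | gaps | II |
| gaps, up to a common power of $1.01$ | neither | III |
| ranking of the options | neither | III |
| best option ($\pi^*$-irrelevance) | neither | III |

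### 3.1 Main Results

All proofs are in Appendix A.

**Theorem 1** (Main Result). *Every criterion falls into exactly one of three cases.*

- ***I.** It keeps values. Then it is efficiently learnable.*
- ***II.** It keeps gaps but not values. Then it is sample learnable, but not efficiently learnable unless NP = RP.*
- ***III.** It keeps neither. Then every learner needs $2^{\Omega(N)}$ episodes on some instances with $H=O(N)$ and $\varepsilon=1/64$. The hidden constants depend on the criterion.*

Thus $a^*$-irrelevance and advantage-irrelevance are the only two maximal sample learnable criteria. Unless NP = RP, $a^*$-irrelevance is the unique coarsest efficiently learnable one. The bound in case III is tight up to the constant in the exponent, since there are at most $2^N$ abstract policies to try.

The theorem rests on two lower bounds.

**Theorem 2.** *Consider deterministic MDPs with two options per abstract state. Suppose that in each abstract state, one option has gap zero throughout and the other has a single positive gap throughout. If this class is efficiently learnable, then NP = RP. This holds even for $\varepsilon=1/256$, $H=O(N)$, and positive gaps at least $2^{-14}$.*

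**Theorem 3.** *Fix $\rho>1$ and let $d=(1-1/\rho)/8$. For $n\ge4$ and $H\ge2n/d$, there is a family of deterministic MDPs with two options per abstract state and $N=4n+4$ such that:*

1. *In each abstract state, one option has gap zero throughout. All gaps of the other lie in $\{1/(8\rho),1/8\}$.*
2. *$V^*$ varies by at most $2n$ over all ground states.*
3. *Any learner that attains $\varepsilon=1/64$ on the family using at most $T$ episodes has $T+1\ge e^{d^2n/2}/(96H)$.*

In both families, the option set contains the optimal option of every abstract state. The first three predicates of Abel et al. (2020), on similar $Q^*$ functions, models and $k$-step distributions, therefore hold with zero error.

Theorem 2 also reaches beyond Definition 4. It applies to any condition, exact or approximate, that accepts all abstractions with a zero-gap option in each abstract state and gaps constant on abstract states.

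The upper bounds allow ties and any number of options.

**Proposition 1.** *Suppose $V^*$ varies by at most $\varepsilon_V$ within each abstract state, and each abstract state has an option with gap at most $\varepsilon_Q$ throughout. Given $b\ge\varepsilon_V+\varepsilon_Q$, a learner running in expected time $\mathrm{poly}(N,H,1/\varepsilon)$ returns, with probability at least $2/3$, an abstract policy with*
$$V^\pi(s_0)\ge V^*(s_0)-(\varepsilon+2b)H.$$

**Proposition 2.** *Suppose each option's gap is constant on its abstract state, and each abstract state has an option of gap zero. The class of such pairs is sample learnable with $\tilde O(N^3H/\varepsilon^2)$ episodes.*

### 3.2 The Hard Instances

Both lower bounds use one device. If $V^*$ may vary inside an abstract state, the cost of a mistake need not appear in the reward. The environment can record it in a hidden *ledger*, namely the current value of $V^*$, and pay rewards that reveal nothing. The ledger must stay bounded, so the environment has to steer it.

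In Theorem 3, it steers by secretly choosing between two gap sizes. This works as long as about half of the learner's choices are wrong.

In Theorem 2 the gaps are fixed, so the environment can steer only by choosing the next abstract state, and it must do so without knowing the secret. We take the secret to be a satisfying assignment of a formula and keep a vector ledger that covers all assignments at once. At each step, either some abstract state pushes this vector toward the origin whichever option is chosen, or the vector itself decodes to a satisfying assignment.

## 4 APPROXIMATE AND HIERARCHICAL ABSTRACTION

Abel et al. (2020) show that a policy with loss at most $\varepsilon_QH$ is *representable*. Proposition 1 *learns* a policy with loss of that order, plus a term $O(\varepsilon_VH)$. The extra term is necessary up to a logarithmic factor.

**Corollary 1.** *Let $n=\lfloor512\ln(96H(T+1))\rfloor+1$, and suppose $H\ge32n$ and $0<\varepsilon_V\le1$. No learner using at most $T$ episodes attains loss at most $\varepsilon_VH/(128n)$, with probability $2/3$, on all pairs with $N=4n+4$, $\varepsilon_Q=0$ and variation at most $\varepsilon_V$.*

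Now consider a depth-$m$ hierarchy of $\phi$-relative options, with deterministic option policies above the first level. Let $L$ be the value loss of its best top-level policy. Assumption 1 of Abel et al. (2020) says that every policy's values at adjacent levels differ by at most $\kappa$. That assumption was introduced to bound $L$, but it also gives learnability.

**Corollary 2.** *Under this assumption, and given $\kappa$ and $L$, a top-level policy with loss at most $(\varepsilon+4m\kappa+4L)H$ at $s_0$ can be learned with probability $2/3$. The expected time is polynomial in $H$, $1/\varepsilon$ and the number of top-level options, counting each environment step as one operation.*

## 5 DISCUSSION

Value preservation depends on how options compare within a state. For the criteria studied here, efficient learning also requires the abstraction to record how good the state itself is, unless NP = RP. This argues for keeping optimal-value information in a learned abstraction even when the optimal policy does not need it.

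The classification has limits. It concerns worst-case guarantees, and the hard MDPs have exponentially many ground states. It does not cover non-transitive predicates, criteria that fail the mixing condition, or conditions that also constrain the dynamics or the values of other policies. Extending the classification to these is open.

## A Proofs

### A.1 The Classification

*Proof of Theorem 1.* Proposition 1 with $b=0$ gives case I. Proposition 2 gives the upper bound in case II.

For the lower bounds, write $[v,g]$ for the vector $(v,v-g)$ with $g>0$. Conditions 2 and 4 give
$$[v,g]\sim[v',g']\ \Longrightarrow\ [\alpha v+\beta,\mu g]\sim[\alpha v'+\beta,\mu g']\qquad(0<\mu\le\alpha).\tag{1}$$

Suppose $\sim$ does not keep values. By conditions 1 and 3 and symmetry, there is a related pair $[v,g]\sim[v',g']$ with $v<v'$. By (1),
$$[a,t]\sim[b,\,tg'/g]\quad\text{whenever}\quad b-a\ge t(v'-v)/g.$$
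Given $a$, $a'$ and $t>0$, choose $b$ large enough for both $a$ and $a'$. Transitivity yields
$$[a,t]\sim[a',t]\qquad\text{for all }a,a'\in\mathbb R,\ t>0.\tag{2}$$
The same holds with the two options swapped, by condition 3. Hence every instance of Theorem 2 obeys $\sim$, which completes case II.

Suppose $\sim$ also fails to keep gaps. By condition 3, some related two-option vectors have gaps $g$ and $\rho g$ with $\rho>1$. Condition 2 and (2) then give $[a,t]\sim[a',\rho t]$ for all $a,a'$ and $t>0$. Hence every instance of Theorem 3 for this $\rho$ obeys $\sim$. Taking $H=\lceil2n/d\rceil$ gives case III. $\square$

### A.2 Ledger MDPs

Take a finite binary tree whose nodes are strings over $\{0,1\}$ and whose root $\varnothing$ is internal. Give each internal node $h$:

- a label $x(h)$ from a finite set $X$;
- rewards $r(h,o)\in[0,1]$ for $o\in\{0,1\}$;
- numbers $g(h,0),g(h,1)\ge0$, exactly one of which is zero.

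Define the ledger by
$$u(\varnothing)=0,\qquad\gamma\,u(ho)=u(h)+\tfrac12-r(h,o)-g(h,o).\tag{3}$$

The *ledger MDP* has a state for each internal node and two states $(h,0),(h,1)$ for each leaf $h$. It starts at the root.

- At an internal node $h$, action $o$ pays $r(h,o)$ and moves to $ho$, or to $(ho,0)$ if $ho$ is a leaf.
- At $(h,j)$, action $o$ pays $\frac12+\frac{u(h)}H-\frac o8$ and moves to $(h,1-j)$.

Set $\phi(h)=(x(h),|h|\bmod2)$ and $\phi(h,j)=\bot_j$. Each abstract state has two options, which always take action $0$ and action $1$ respectively. Every step changes the abstract state, so each option lasts one step. Thus $N=4|X|+4$.

**Lemma 1.** *Suppose $|u|\le H/4$ at every node.*

*(a) All rewards lie in $[0,1]$, and $V^*=H/2+u$. Option $o$ has gap $g(h,o)$ at an internal node $h$ and gap $o/8$ at a leaf state.*

*(b) Suppose also that $r\le\frac12-c$ at all internal nodes, and that a learner attains $\varepsilon=c/2$. Run the learner, and then run its output for one more episode. With probability at least $c/3$, some episode reaches a leaf state before ending.*

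*Proof.* (a) Leaf rewards lie in $[1/8,3/4]$. Put $V=H/2+u$. Since $\gamma H=H-1$, equation (3) gives
$$r(h,o)+\gamma V(ho)=V(h)-g(h,o).$$
At a leaf state, the corresponding expression equals $V(h)-o/8$. So $V$ solves the Bellman optimality equation, with the stated gaps.

(b) Suppose a policy reaches a leaf state with probability $p$. Its value is at most $(\frac12-c)H+pH$. Since $V^*(s_0)=H/2$, loss at most $cH/2$ forces $p\ge c/2$. The learner returns such a policy with probability at least $2/3$. $\square$

### A.3 The Computational Lower Bound

Fix a 3-CNF formula on variables $w\in\{\pm1\}^n$. By padding, assume $n\ge4$ is a power of two.

Vectors below are indexed by the nonempty sets $S\subseteq[n]$ with $|S|\le4$. There are at most $n^4$ of these. Write $w_S=\prod_{i\in S}w_i$ and $\psi(w)=(w_S)_S$, so $\|\psi(w)\|_2\le n^2$.

For $1\le|U|\le4$ and $\tau\in\{\pm1\}^U$, let $a_{U,\tau}$ have entry $2^{-|U|}\tau_S$ for $S\subseteq U$ and zero elsewhere. Then
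$$\mathbb 1[w|_U=\tau]=2^{-|U|}+\langle a_{U,\tau},\psi(w)\rangle.\tag{4}$$

For any vector $z$, call $p_{U,\tau}=\langle a_{U,\tau},z\rangle$ a *cell* of the *table* $U$. Orthogonality of the parities gives three facts:

- the cells of each table sum to zero;
- summing a table over one variable gives the table of the remaining variables;
- $z_S=\sum_\tau\tau_S\,p_{U,\tau}$ for $S\subseteq U$.

Also $|p_{U,\tau}|\le\|z\|_\infty$.

Let $\eta=2^{-10}$. A cell of a four-variable table is *heavy* if $p_{U,\tau}\ge\eta\|z\|_\infty$. It is *violating* if $\tau$ falsifies a clause whose variables all lie in $U$.

**Lemma 2** (Decoding). *Suppose $z\ne0$, no four-variable table has two heavy cells, and no heavy cell is violating. Then a satisfying assignment can be computed from $z$ in polynomial time.*

*Proof.* Scale so that $\|z\|_\infty=1$. Choose $S$ with $|z_S|=1$ and a four-element set $U\supseteq S$. The cells of $U$ have absolute sum at least $1$ and sum zero. So their positive and negative parts each have mass at least $1/2$. In particular, some cell $\tau$ is heavy, and all the others are below $\eta$.

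For $i\in U$,
$$p_{\{i\},\tau_i}=-\sum_{\tau':\,\tau'_i\ne\tau_i}p_{U,\tau'}.$$
Summing over $i$, and writing $\mathrm{dist}$ for Hamming distance,
$$\sum_{i\in U}p_{\{i\},\tau_i}=-\sum_{\tau'\ne\tau}\mathrm{dist}(\tau,\tau')\,p_{U,\tau'}\ \ge\ \tfrac12-4\cdot15\,\eta\ \ge\ \tfrac25 .$$
Choose $i$ with $p_{\{i\},\tau_i}\ge1/10$, and set $w_i=\tau_i$. For every $j\ne i$, choose $w_j$ with
$$p_{\{i,j\},(w_i,w_j)}\ge1/20.$$
This is possible because the two candidate cells sum to $p_{\{i\},w_i}$.

Let $U'$ be any four-element set containing $i$, and let $j\in U'\setminus\{i\}$. The cell $(w_i,w_j)$ is a sum of four cells of $U'$. One of them is at least $1/80>\eta$, so it is the unique heavy cell of $U'$. That cell therefore agrees with $w$ at $i$ and $j$.

Since $j$ was arbitrary, the heavy cell of $U'$ is $w|_{U'}$, and so $w|_{U'}$ is not violating. The variables of every clause lie in some such $U'$. Hence $w$ satisfies the formula. $\square$

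*Proof of Theorem 2.*

**Labels.** There are two kinds of label, each with $|U|=4$. Each label carries two functions $f_0,f_1$ of $w$.

- For distinct cells $\tau,\tau'$ of $U$, the label $(U,\tau,\tau')$ has
$$f_0=\mathbb 1[w|_U=\tau],\qquad f_1=\mathbb 1[w|_U=\tau']+\tfrac\eta2\,\mathbb 1[w|_U\ne\tau].$$
- For a violating cell $\tau$ of $U$, the label $(U,\tau)$ has
$$f_0=\mathbb 1[w|_U=\tau],\qquad f_1=f_0+1.$$

There are $\Theta(n^4)$ labels. At any satisfying $w$, exactly one of $f_0,f_1$ is zero and the other is at least $\eta/2$.

By (4), each function has the form
$$f_o(w)=b_o+\langle a_o,\psi(w)\rangle,\qquad b_o\in[\tfrac1{16},\tfrac{17}{16}],\quad\|a_o\|_2\le1.$$
For the first kind, $a_0=a_{U,\tau}$ and $a_1=a_{U,\tau'}-\frac\eta2a_{U,\tau}$. For the second kind, $a_0=a_1=a_{U,\tau}$.

Say that a label *steers* $z$ if
$$\min_{o}\,\langle a_o,z\rangle\ge\tfrac\eta2\|z\|_\infty .$$
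Every label steers $z=0$. Two heavy cells in one table give a steering label of the first kind. A heavy violating cell gives one of the second kind. By Lemma 2, **if no label steers $z$, then $z$ yields a satisfying assignment.**

**The tree.** Let $\mu=\eta/(2n^2)$ and $H=8/\mu^2=\Theta(n^4)$. Fix a depth limit $D$, to be chosen below. Set $z(\varnothing)=0$.

A node $h$ is a leaf if it has depth $D$ or if no label steers $z(h)$. Otherwise, let $x(h)$ be the first steering label in a fixed order. Using that label's coefficients, set
$$r(h,o)=\tfrac12-\tfrac18b_o,\qquad z(ho)=\frac{z(h)-a_o}\gamma .$$
The tree, its labels and these rewards depend only on the formula.

If the formula is satisfiable, fix a satisfying $w^*$ and set $g(h,o)=f_o(w^*)/8$. These numbers depend only on the label and the option, and the positive ones are at least $2^{-14}$. By induction, the solution of (3) is
$$u(h)=\tfrac18\langle z(h),\psi(w^*)\rangle .$$

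**The ledger is bounded.** We claim that $\|z(h)\|_2\le B:=4/\mu$ at every node. Consider an internal node with vector $z$. Since $\|z\|_\infty\ge\|z\|_2/n^2$, steering gives $\langle a_o,z\rangle\ge\mu\|z\|_2$ for both options.

If $\|z\|_2<1/\mu$, then $\|z-a_o\|_2\le2/\mu\le\gamma B$.

If $1/\mu\le\|z\|_2\le B$, then
$$\|z-a_o\|_2^2\le\|z\|_2^2-2\mu\|z\|_2+1\le(\|z\|_2-\mu/2)^2 .$$
Since $(1-\gamma)B=\mu/2$, we again get $\|z-a_o\|_2\le\gamma B$. This proves the claim.

It follows that $|u|\le Bn^2/8\le H/4$. By Lemma 1(a), the ledger MDP belongs to the class in the theorem. Its internal rewards are at most $\frac12-\frac1{128}$.

**The reduction.** Suppose a learner attains $\varepsilon=1/256$ on this class in expected time at most $P$, where $P$ is polynomial in $n$. Given a formula, do the following.

1. Simulate the learner on the tree, followed by one episode of its output policy.
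2. Abort if the learner takes more than $2000P$ steps, or if the last episode exceeds $2000H$ steps.
3. On reaching a node that no label steers, stop and decode an assignment by Lemma 2.

Take $D>2000(P+H)$, so that the depth limit is never reached. The simulation does not need $w^*$, since it stops at the first leaf. After $t$ steps, the entries of $z$ are rationals with $O(t\log H)$ bits. The procedure therefore runs in polynomial time.

If the formula is satisfiable, the simulation agrees with the ledger MDP until it stops. By Lemma 1(b) and Markov's inequality, it finds a satisfying assignment with probability at least
$$\frac1{384}-\frac2{2000}>\frac1{1000}.$$
If the formula is unsatisfiable, it never finds one. Repetition puts 3-SAT in RP. $\square$

### A.4 The Statistical Lower Bound

*Proof of Theorem 3.* Put $g_2=1/8$, $g_1=g_2/\rho$ and $c=(g_1+g_2)/4$. Then $d=g_2-g_1$ and $1/32\le c\le1/16$. Since $H\ge16n$, we have $\gamma^n\ge1/2$.

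**The tree.** Fix a secret $\sigma\in\{0,1\}^n$, indexed by $0,\dots,n-1$. A node at depth $t$ has label $t\bmod n$, and all internal rewards equal $\frac12-c$. Divide time into *rounds* of $n$ steps.

At label $i$, option $\sigma_i$ has gap zero. The other option has gap $g_2$ if $u\ge0$ at the start of the current round, and gap $g_1$ otherwise.

Within a round, let $m_i$ indicate that the option chosen at label $i$ differs from $\sigma_i$. Define
$$W=\sum_{i<n}\gamma^i=H(1-\gamma^n),\qquad M=\sum_{i<n}\gamma^im_i .$$
The round is *balanced* if $|M-W/2|\le dW$.

A branch ends at the end of its first unbalanced round, or at depth $D$, whichever comes first. Here $D$ is a multiple of $n$ with $\gamma^D\le e^{-d^2n/2}$.

**The ledger is bounded.** Suppose a round starts with ledger $u_0$ and uses gap $g$. By (3), after $j\le n$ steps,
$$\gamma^ju_j=u_0+\sum_{i<j}\gamma^i(c-gm_i),\tag{5}$$
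and the sum has absolute value at most $n/8$.

Let $B=n/4$, so that $B\le Hd/8$. We claim that a balanced round preserves $|u_0|\le B$.

If $0\le u_0\le B$, the sum in (5) for $j=n$ equals
$$cW-g_2M\le W\big(-\tfrac d4+\tfrac d8\big)=-(1-\gamma^n)\tfrac{Hd}8\le-(1-\gamma^n)B .$$
Hence $u_n\le B$. Also $u_n\ge-\gamma^{-n}n/8\ge-B$.

If $-B\le u_0<0$, the sum equals $cW-g_1M\ge Wd/8\ge(1-\gamma^n)B$. Hence $u_n\ge-B$. Also $u_n\le\gamma^{-n}n/8\le B$.

So every round in the tree starts with $|u_0|\le B$. By (5), every node satisfies
$$|u|\le2(B+n/8)\le n\le H/4.$$
Lemma 1(a) now gives statements 1 and 2.

**Leaves are rarely reached.** Draw $\sigma$ uniformly. Consider a reference process that shows the same cyclic labels and constant rewards but has no leaves. Run the learner in it, followed by one episode of its output. Couple this run with the real one, so that they agree until the real run reaches a leaf.

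The reference transcript is independent of $\sigma$. Given that transcript, the bits $m_0,\dots,m_{n-1}$ of any one completed round are independent and fair. Since $W\ge n/2$, Hoeffding's inequality shows that the round is unbalanced with probability at most
$$2\exp(-2d^2W^2/n)\le2e^{-d^2n/2}.$$

An episode has at most $H/n$ completed rounds in expectation. It lasts at least $D$ steps and continues with probability $\gamma^D$. Thus the real run reaches a leaf with probability at most
$$(T+1)\Big(\frac{2H}n+1\Big)e^{-d^2n/2}\le(T+1)He^{-d^2n/2}.$$
By Lemma 1(b), applied with the constant $1/32$, this probability is at least $1/96$. Statement 3 follows. $\square$

### A.5 The Upper Bounds

Write $\bar V=V^*/H$ and $\bar\Delta=\Delta/H$. Let $Y\in[0,1]$ be the reward on the last primitive step of an episode. Under a policy $\pi$, we have $\mathbb E\,Y=V^\pi(s_0)/H$.

For a function $f$ on states, the *$f$-target* of an option execution is $Y$ if the episode ends during it. Otherwise it is the value of $f$ at the exit state. For an execution of $o$ from $s$, define
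$$\xi=\bar V(s)-\bar\Delta(s,o)-(\bar V\text{-target}).$$
This has conditional mean zero and $|\xi|\le1$.

Both learners work in phases, each running one abstract policy for $M$ episodes. A phase has at most $MH$ executions in expectation. So the sum of $\xi$ over all executions in a phase, or over those of one option, has second moment at most $MH$. By Chebyshev's inequality, a phase has more than $2MH$ executions with probability at most $1/M$.

*Proof of Proposition 1.* Put $\beta=b/H$ and $\lambda=\varepsilon/(8NH)$. Initialize $q(o)=1$ for every option.

In each phase, let $\hat v(x)$ be the largest $q(o)$ among the options of $x$. Run a greedy policy $\pi$ and compute
$$D_o=\sum_{\text{executions of }o}\big(q(o)-(\hat v\text{-target})-\beta\big).$$
If every $D_o\le M\varepsilon/(2N)$, return $\pi$. Otherwise, subtract $\lambda$ from $q(o)$ for one option that exceeds this threshold. Allow at most $K=N(\lceil1/\lambda\rceil+1)+1$ phases.

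Take $M=\lceil54KN^3H/\varepsilon^2\rceil$. By Chebyshev's inequality and a union bound, with probability at least $2/3$ every phase has these properties:

- there are at most $2MH$ executions;
- the mean $y$ of $Y$ is within $\varepsilon/2$ of $V^\pi(s_0)/H$;
- for each option, the sum of $\xi$ is at most $M\varepsilon/(4N)$.

Assume this event. Let $v(x)=\max_{s\in x}\bar V(s)$, or zero if $x$ is empty. Let $o_x$ be the promised option with gap at most $\varepsilon_Q$.

We claim that $q(o_x)\ge v(x)$ always holds. It holds initially. While it holds for all $x$, every $\hat v$-target is at least the corresponding $\bar V$-target. Also $\bar V(s)-\bar\Delta(s,o_x)\ge v(x)-\beta$ for $s\in x$. Therefore
$$D_{o_x}\le2MH\big(q(o_x)-v(x)\big)+\frac{M\varepsilon}{4N}.$$
So $q(o_x)$ is decreased only if $q(o_x)-v(x)>\lambda$, which proves the claim.

Only executed options are decreased, and these satisfy $q(o)=\hat v(x)\ge0$ beforehand. Each option is thus decreased at most $1/\lambda+1$ times, and the learner returns within $K$ phases.

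In the last phase, the differences $q(o)-(\hat v\text{-target})$ telescope along each episode. This gives
$$\hat v(\phi(s_0))-y\le\varepsilon/2+2\beta H.$$
Since $\hat v(\phi(s_0))\ge\bar V(s_0)$, we obtain $V^\pi(s_0)/H\ge\bar V(s_0)-\varepsilon-2b$. $\square$

*Proof of Proposition 2.* A *candidate* is a vector $\theta=(v,g)\in[0,1]\times[0,1]^N$ in which each abstract state has an option with $g(o)=0$. The true parameter $\theta^*=(\bar V(s_0),\bar\Delta)$ is a candidate.

In phase $k$, let $y_k$ be the mean of $Y$. Let $c_k$ be the vector of mean option counts per episode, and put $f_k=(1,-c_k)$. Telescoping shows that $\langle\theta^*,f_k\rangle-y_k$ is $1/M$ times the sum of all $\xi$ in that phase.

Allow $K$ phases and set $\beta=\varepsilon/\sqrt{128K}$. In phase $k$, choose a candidate $\theta_k=(v_k,g_k)$ with the largest $v_k$ subject to
$$|\langle\theta_k,f_j\rangle-y_j|\le\beta\qquad\text{for all }j<k.$$
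Run a policy $\pi_k$ that uses only options with $g_k(o)=0$. Return it if $y_k\ge v_k-\varepsilon/2$.

For a suitable $M=O(K^2H/\varepsilon^2)$, Chebyshev's inequality gives the following in all phases, with probability at least $2/3$:
$$|\langle\theta^*,f_k\rangle-y_k|\le\beta,\qquad|y_k-V^{\pi_k}(s_0)/H|\le\varepsilon/2,\qquad\|f_k\|_2^2\le5H^2.$$
Assume this event. Then $\theta^*$ is always feasible, so $v_k\ge\bar V(s_0)$. Any returned policy therefore has loss at most $\varepsilon H$.

Suppose phase $k$ does not return, and put $e_k=\theta_k-\theta^*$. Since $\langle\theta_k,f_k\rangle=v_k$,
$$\langle e_k,f_k\rangle>\varepsilon/4,\qquad|\langle e_k,f_j\rangle|\le2\beta\quad(j<k).$$
Let $\lambda=\varepsilon^2/(32(N+1))$ and $\Lambda_k=\lambda I+\sum_{j<k}f_jf_j^\top$. Then
$$e_k^\top\Lambda_ke_k\le\lambda(N+1)+4K\beta^2=\varepsilon^2/16.$$
By Cauchy–Schwarz, $f_k^\top\Lambda_k^{-1}f_k\ge1$, so $\det\Lambda_{k+1}\ge2\det\Lambda_k$.

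If none of the $K$ phases returns, then
$$2^K\le(1+5KH^2/\lambda)^{N+1}.$$
This fails for a suitable $K=O(N\log(2NH/\varepsilon))$. The total number of episodes is $KM=\tilde O(N^3H/\varepsilon^2)$. $\square$

### A.6 The Corollaries

*Proof of Corollary 1.* Apply Theorem 3 with $\rho=2$, so that $d=1/16$. The choice of $n$ gives $T+1<e^{d^2n/2}/(96H)$, so loss $H/64$ is unattainable on that family.

Multiply all rewards by $\varepsilon_V/(2n)$. The variation of $V^*$ becomes at most $\varepsilon_V$, and the unattainable loss becomes $\varepsilon_VH/(128n)$. $\square$

*Proof of Corollary 2.* Expanded into primitive actions, the top-level options are relative to the composition of the $m$ state abstractions. Let $\pi$ be a top-level policy with loss $L$.

Applying the assumption $m$ times shows that $V^\pi(s)$ is within $m\kappa$ of a function of the top-level abstract state. Since $0\le V^*-V^\pi\le L$, we may take $\varepsilon_V=2m\kappa+L$.

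For $s\in x$ we also have
$$Q^*(s,\pi(x))\ge V^\pi(s)\ge V^*(s)-L,$$
so we may take $\varepsilon_Q=L$. Apply Proposition 1 with $b=2m\kappa+2L$. $\square$
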